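\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hyp}{Hypothesis}
\newtheorem{prob}{Problem}

\newcommand{\V}{\mathbb{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\UFS}{\mathcal{U}_{\mathrm{FS}}}

\begin{document}

\title{\LARGE \bf A Short Proof of the Optimal Strategies\\ for a Collective Migration Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the collective migration model of Piccoli, Pouradier Duteil and Scharf, each agent divides its attention between a target velocity and the rest of the group. We give a short proof of their description of the optimal controls, for $N\geq 2$ agents with constant all-to-all interaction, total control bounded by $M\leq 1$, and an initial mean velocity different from the target. For the quadratic integral cost, all the control goes to the agents that deviate most from the target in the direction of the mean deviation. For the quadratic final cost, the same strategy is optimal after a possibly empty period of ``Inactivation''. Both results follow from one elementary inequality, without Pontryagin's maximum principle or an existence theorem. The proof also shows that the Inactivation time is unique and tells exactly when it is positive.
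\end{abstract}

\section*{Introduction}

A migrating group can hold its course even when few of its members pay attention to the route. Mutual alignment of velocities, as in the model of Cucker and Smale \cite{CS}, keeps the group together, while some \emph{leaders} bear the cost of sensing the environment for the \emph{followers} (see \cite{GC,Leonard}). This raises the question of who should lead, and when.

Piccoli, Pouradier Duteil and Scharf \cite{PPS} answered it for the system
\begin{equation}\label{model}
\dot x_i=v_i,\qquad \dot v_i=\alpha_i(V-v_i)+(1-\alpha_i)\frac1N\sum_{j=1}^N(v_j-v_i),\qquad i\in\{1,\dots,N\}.
\end{equation}
Here $x_i,v_i\in\mathbb{R}^d$ are positions and velocities, $V$ is the target velocity, and the controls $\alpha_i\in[0,1]$ satisfy $\sum_i\alpha_i\leq M$. The cost is $\frac1N\sum_i\|v_i-V\|^2$, either evaluated at a final time $T$ or integrated over $[0,T]$. The agents are ranked by the projection of $v_i-V$ on $\bar v-V$, where the mean velocity $\bar v$ is assumed to differ from $V$ initially.

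The main result of \cite{PPS} treats any number of agents, with $M=1$. Among controls of full strength, the final cost is minimized by sharing the control among the top-ranked agents. Among all controls, it may be better to wait first and then act with full strength \cite[Theorems 5.1--5.3]{PPS}. This is called \emph{Inactivation}, after a phenomenon in arm movements \cite{Berret}. For the integral cost, waiting never helps \cite[Theorems 6.5 and 6.6]{PPS}. The only earlier proof that we know is the original one (see also the survey \cite{survey}). It starts from the existence of an optimal control and orders the agents by an exchange argument. It then applies Pontryagin's maximum principle to each cost in turn, and studies the order, coincidences and signs of the covectors.

We prove these five theorems, for every $M\in\,]0,1]$, from a single inequality (Lemma \ref{lem:comp}). We compare an arbitrary control with the strategy that waits until a time $\delta$ and then acts on the top-ranked agents. Expanding a square bounds the difference of the costs from below by a linear expression in the difference of the two \emph{mean} velocities. The sign of this expression is easy to find, because the mean cannot increase and cannot decay at a rate above $M/N$. The argument also shows that the optimal $\delta$ is unique, and gives a necessary and sufficient condition for $\delta>0$. We deduce explicit initial conditions with Inactivation, where \cite{PPS} found examples by simulation. We do not treat $M>1$, which \cite{PPS} solves for two agents only.

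The projected dynamics, the candidate strategies and their switching times come from \cite{PPS}, and we rederive what we need of them. Two other ingredients are classical. The strategies are a form of water-filling (see \cite[Example 5.2]{BV}, and \cite{BDK} for its extremal properties). Bounding a convex cost by its tangent is the idea behind sufficient conditions such as Mangasarian's \cite{Mang}. No result of these works is used in the proofs.

Section \ref{sec:gen} sets up the problems. Section \ref{sec:inst} constructs the strategies and proves the comparison inequality. We apply it to the final cost in Section \ref{sec:final} and to the integral cost in Section \ref{sec:int}.

\section{Cost function and preliminary observations}\label{sec:gen}

Throughout, $N\geq2$, $0<M\leq1$, $T>0$ and $\kappa=1-M/N>0$. The \emph{strength} of a control $\alpha$ is $\sigma=\sum_i\alpha_i$. The sets of admissible and of full-strength controls are
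\[
\U=\{\alpha:[0,T]\to[0,1]^N \text{ measurable}\mid \sigma\leq M\},\qquad \UFS=\{\alpha\in\U\mid\sigma\equiv M\}.
\]
Equalities between controls, or between strengths, are meant almost everywhere.

\subsection{Projected dynamics}

Translate the velocities so that $V=0$. Then \eqref{model} gives $\dot v_i=-v_i+(1-\alpha_i)\bar v$ and $\dot{\bar v}=-\frac{\sigma}{N}\bar v$. If $\bar v(0)=0$, the control has no effect, so we exclude this case.

\begin{hyp}\label{hyp}
$\bar v(0)\neq0$.
\end{hyp}

The mean remains parallel to $u=\bar v(0)/\|\bar v(0)\|$, so the component of $v_i$ orthogonal to $u$ does not depend on the control. Set $\xi_i=\langle v_i,u\rangle$ and $\bar\xi=\frac1N\sum_i\xi_i$, and label the agents so that $\xi_1(0)\geq\dots\geq\xi_N(0)$. Then $\bar\xi(0)>0$ and
\begin{equation}\label{dyn}
\dot\xi_i=-\xi_i+(1-\alpha_i)\bar\xi .
\end{equation}
Integrating, we obtain
\begin{align}
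\bar\xi(t)&=\bar\xi(0)\exp\Big(-\frac1N\int_0^t\sigma\,ds\Big)>0,\label{mean}\\
e^t\xi_i(t)&=\xi_i(0)+\int_0^te^s(1-\alpha_i)\,\bar\xi\,ds.\label{duhamel}
\end{align}
Since $0\leq\sigma\leq M$, formula \eqref{mean} gives, for all $t\in[0,T]$,
\begin{equation}\label{bounds}
\bar\xi(0)\,e^{-Mt/N}\;\leq\;\bar\xi(t)\;\leq\;\min\big\{\bar\xi(0),\;\bar\xi(T)\,e^{M(T-t)/N}\big\}.
\end{equation}

\subsection{Minimization problems}

Up to a term independent of the control, the cost $\frac1N\sum_i\|v_i\|^2$ equals
\[
\V=\frac1N\sum_{i=1}^N\xi_i^2=\frac1N\|\xi\|^2.
\]
We solve the following problems, always under Hypothesis \ref{hyp}.

\begin{prob}\label{pb:FS}
Minimize $\V(T)$ over $\UFS$.
\end{prob}
\begin{prob}\label{pb:final}
Minimize $\V(T)$ over $\U$.
\end{prob}
\begin{prob}\label{pb:int}
Minimize $\int_0^T\V(t)\,dt$ over $\U$.
\end{prob}

\section{Instantaneous decrease after a delay}\label{sec:inst}

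\subsection{The strategies}

By \eqref{dyn}, $\dot\V=-2\V+2\bar\xi^2-\frac2N\bar\xi\sum_i\alpha_i\xi_i$. Thus $\dot\V$ is smallest when the strength $M$ is spent on the largest $\xi_i$. We construct the control that follows this rule from time $\delta$ on. Write $r_+=\max(r,0)$, and define $0=t_1\leq\dots\leq t_N$ by
\[
t_l=\frac1\kappa\ln\Big(1+\frac{\kappa}{M\bar\xi(0)}\sum_{i<l}\big(\xi_i(0)-\xi_l(0)\big)\Big).
\]
For $M=1$, these are the times of \cite[Theorem 5.1]{PPS}. We also set $t_{N+1}=+\infty$.

\begin{prop}\label{prop:strategy}
Let $\delta\in[0,T]$ and $\sigma^\delta=M\mathbf 1_{[\delta,T]}$. There is a control $\alpha^\delta\in\U$, with trajectory $\xi^\delta$, which at each time $t$ divides the strength $\sigma^\delta(t)$ equally among the agents of
\[
J^\delta(t)=\{i\mid \xi_i^\delta(t)=\max\nolimits_j\xi_j^\delta(t)\}
\]
and vanishes on the others. It has the following properties.
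\begin{itemize}
\item[(i)] The set $J^\delta(t)$ contains $1$ and is nondecreasing in $t$. In particular, if $i\notin J^\delta(t)$, then $\alpha_i^\delta\equiv0$ on $[0,t]$.
\item[(ii)] The final state $\xi^\delta(T)$ is continuous in $\delta$.
\item[(iii)] If $t\in[t_l,t_{l+1}[$, then $J^0(t)=\{1,\dots,l\}$.
\end{itemize}
\end{prop}

\begin{proof}
By \eqref{mean}, every control of strength $\sigma^\delta$ produces the mean $\bar\xi^\delta(t)=\bar\xi(0)e^{-M(t-\delta)_+/N}$. The function $G(c)=\sum_i(\xi_i(0)-c)_+$ is a decreasing, piecewise affine bijection from $]-\infty,\xi_1(0)]$ to $[0,+\infty[$. Define a level $c(t)$, continuous and nonincreasing with $c(0)=\xi_1(0)$, by
\begin{equation}\label{level}
G(c(t))=\int_0^te^s\sigma^\delta\,\bar\xi^\delta\,ds.
\end{equation}
Let $\alpha^\delta(t)$ divide $\sigma^\delta(t)$ equally among the agents of $J(t)=\{i\mid\xi_i(0)\geq c(t)\}$. This control is admissible because $M\leq1$. Except at finitely many times, \eqref{level} gives $-|J|\,\dot c=e^t\sigma^\delta\bar\xi^\delta$, and hence $\frac{d}{dt}(\xi_i(0)-c)_+=e^t\alpha_i^\delta\bar\xi^\delta$. So \eqref{duhamel} becomes
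\[
e^t\xi_i^\delta(t)=\min\{\xi_i(0),c(t)\}+\int_0^te^s\bar\xi^\delta\,ds.
\]
This shows that $J^\delta=J$, which gives (i). It also gives (ii), since $G^{-1}$ is continuous. Finally, for $\delta=0$, we have $l\in J(t)$ exactly when $G(\xi_l(0))\leq G(c(t))=M\bar\xi(0)(e^{\kappa t}-1)/\kappa$, that is, when $t\geq t_l$.
\end{proof}

\subsection{The comparison inequality}

Let $\V^\delta$ be the functional $\V$ along $\xi^\delta$. Notice that $\xi_1^\delta=\max_j\xi_j^\delta\geq\bar\xi^\delta>0$.

\begin{lemma}\label{lem:comp}
Let $\delta\in[0,T]$, and let $\alpha\in\U$ have trajectory $\xi$. Set
\[
D(t)=\bar\xi(t)-\bar\xi^\delta(t),\qquad E(t)=\int_0^te^{s-t}D(s)\,ds.
\]
Then, at every time in $[0,T]$,
\begin{equation}\label{key}
\V-\V^\delta\;\geq\;\frac1N\|\xi-\xi^\delta\|^2+2\Big(\xi_1^\delta\,D-(\xi_1^\delta-\bar\xi^\delta)\,E\Big).
\end{equation}
If moreover $\sigma=\sigma^\delta$, then $\xi(T)=\xi^\delta(T)$ is equivalent to
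\begin{equation}\label{cond}
\alpha_i\equiv0\ \text{ for all } i\notin J^\delta(T),\qquad\text{and}\qquad \xi_i(T)=\xi_1(T)\ \text{ for all } i\in J^\delta(T).
\end{equation}
\end{lemma}

\begin{proof}
An agent $i\notin J^\delta(t)$ receives no control from $\alpha^\delta$ on $[0,t]$. For such an agent, \eqref{duhamel} gives
\begin{equation}\label{follower}
\xi_i(t)-\xi_i^\delta(t)=E(t)-\int_0^te^{s-t}\alpha_i\,\bar\xi\,ds\;\leq\;E(t).
\end{equation}
Expand $\|\xi\|^2$ around $\xi^\delta$, and write $\xi_i^\delta=\xi_1^\delta-(\xi_1^\delta-\xi_i^\delta)$ in the cross term:
\[
\V-\V^\delta=\frac1N\|\xi-\xi^\delta\|^2+2\xi_1^\delta D-\frac2N\sum_{i=1}^N(\xi_1^\delta-\xi_i^\delta)(\xi_i-\xi_i^\delta).
\]
The weights $\xi_1^\delta-\xi_i^\delta$ are nonnegative, vanish on $J^\delta(t)$, and have mean $\xi_1^\delta-\bar\xi^\delta$. So \eqref{follower} implies \eqref{key}.

If $\sigma=\sigma^\delta$, then $D\equiv E\equiv0$. By \eqref{follower}, for $i\notin J^\delta(T)$ we have $\xi_i(T)=\xi_i^\delta(T)$ exactly when $\alpha_i\equiv0$. When this holds for all such $i$, the remaining coordinates of $\xi(T)$ and of $\xi^\delta(T)$ have the same sum. They then agree exactly when those of $\xi(T)$ are all equal.
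\end{proof}

For $\delta=0$, the first inequality of \eqref{bounds} says that $D\geq0$ for every $\alpha\in\U$. We use this repeatedly below.

\section{Optimal control for final cost}\label{sec:final}

\subsection{Full-strength control}

\begin{theorem}[Full-control strategy]\label{th:FS}
The control $\alpha^0$, which on each interval $[t_k,t_{k+1}[$ gives $M/k$ to each of the agents $1,\dots,k$, solves Problem \ref{pb:FS}. If $T\in[t_l,t_{l+1}[$, the solutions are exactly the controls $\alpha\in\UFS$ such that $\xi_1(T)=\dots=\xi_l(T)$ and $\alpha_i\equiv0$ for all $i>l$.
\end{theorem}

\begin{proof}
For $\delta=0$ and $\alpha\in\UFS$ we have $D\equiv E\equiv0$, so \eqref{key} reads $\V-\V^0\geq\frac1N\|\xi-\xi^0\|^2$. Hence $\alpha$ is optimal if and only if $\xi(T)=\xi^0(T)$. This is equivalent to \eqref{cond}, with $J^0(T)=\{1,\dots,l\}$.
\end{proof}

\begin{theorem}[Sufficient condition for full control]\label{th:suff}
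If $T\geq t_N$, the solutions of Problem \ref{pb:final} are exactly the controls $\alpha\in\UFS$ such that $\xi_1(T)=\dots=\xi_N(T)$.
\end{theorem}

\begin{proof}
Take $\delta=0$. Since $\xi_1^0(T)=\bar\xi^0(T)$ and $D\geq0$, inequality \eqref{key} gives $\V(T)-\V^0(T)\geq\frac1N\|\xi(T)-\xi^0(T)\|^2$ for all $\alpha\in\U$. So $\alpha$ is optimal if and only if all the $\xi_i(T)$ are equal and $\bar\xi(T)=\bar\xi^0(T)$. By \eqref{mean}, the last equality means that $\sigma\equiv M$.
\end{proof}

\subsection{The general case}

For $r\geq0$ and $\delta\in[0,T]$, define
\[
q(r)=\frac{1-e^{-\kappa r}}{\kappa},\qquad
\Phi(\delta)=\xi_1^\delta(T)-q(T-\delta)\big(\xi_1^\delta(T)-\bar\xi^\delta(T)\big).
\]

\begin{theorem}[Inactivation Principle]\label{th:inact}
There is a unique $\delta\in[0,T[$ such that $\alpha^\delta$ solves Problem \ref{pb:final}. The solutions are exactly the controls $\alpha\in\U$ that satisfy \eqref{cond} and
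\[
\alpha\equiv0\ \text{ on }[0,\delta[,\qquad \sum_i\alpha_i\equiv M\ \text{ on }[\delta,T].
\]
If $\Phi(0)\geq0$, then $\delta=0$. If $\Phi(0)<0$, then $\delta$ is positive and is the only zero of $\Phi$.
\end{theorem}

\begin{proof}
If $\Phi(0)\geq0$, take $\delta=0$. Otherwise, take any zero $\delta\in\,]0,T[$ of $\Phi$. One exists because $\Phi$ is continuous and $\Phi(T)=\xi_1^T(T)>0$. Let $\alpha\in\U$. In both cases $\Phi(\delta)D(T)\geq0$.

The mean $\bar\xi^\delta(t)$ equals $\bar\xi(0)$ on $[0,\delta]$ and $\bar\xi^\delta(T)e^{M(T-t)/N}$ on $[\delta,T]$. Subtracting it from the upper bound in \eqref{bounds}, we get
\begin{equation}\label{Dbound}
D(t)\leq0\ \text{ on }[0,\delta],\qquad D(t)\leq D(T)\,e^{M(T-t)/N}\ \text{ on }[\delta,T].
\end{equation}
Multiplying by $e^{t-T}$ and integrating gives $E(T)\leq q(T-\delta)D(T)$. Therefore, by \eqref{key},
\begin{equation}\label{gap}
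\V(T)-\V^\delta(T)\;\geq\;\frac1N\|\xi(T)-\xi^\delta(T)\|^2+2\,\Phi(\delta)D(T)\;\geq\;\frac1N\|\xi(T)-\xi^\delta(T)\|^2 .
\end{equation}
So $\alpha^\delta$ is optimal, and $\alpha$ is optimal if and only if $\xi(T)=\xi^\delta(T)$.

Suppose that $\alpha$ is optimal. Then $D(T)=0$, so $D\leq0$ on $[0,T]$ by \eqref{Dbound}. If $\delta=0$, we also have $D\geq0$. If $\delta>0$, then $\Phi(\delta)=0$ forces $\xi_1^\delta(T)>\bar\xi^\delta(T)$, and \eqref{key} at time $T$ gives $E(T)\geq0$. In either case the continuous function $D$ vanishes identically, so $\sigma=\sigma^\delta$ by \eqref{mean}.

The description of the solutions now follows from the second part of Lemma \ref{lem:comp}. Since every solution has strength $\sigma^\delta$, no other delay is optimal. Since the zero of $\Phi$ was chosen arbitrarily, it is the only one.
\end{proof}

\subsection{Occurrence of Inactivation}

The criterion $\Phi(0)<0$ involves only the trajectory $\xi^0$. It shows for which final times Inactivation is possible.

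\begin{prop}\label{prop:occur}
Let $T_*=\frac1\kappa\ln\frac NM$, and let $\delta$ be given by Theorem \ref{th:inact}.
\begin{itemize}
\item[(i)] If $T\leq T_*$, then $\delta=0$.
\item[(ii)] If $T>T_*$, then $q(T)>1$, and $\delta>0$ whenever $\bar\xi(0)<\big(1-\frac1{q(T)}\big)e^{-\kappa T}\xi_1(0)$.
\item[(iii)] If $M(e^T-1)\bar\xi(0)<\xi_1(0)-\xi_2(0)$, then the only solution of Problem \ref{pb:final} is $\alpha=(M\mathbf 1_{[\delta,T]},0,\dots,0)$.
\end{itemize}
\end{prop}

\begin{proof}
Write $q=q(T)$. Then $q>1$ exactly when $T>T_*$, and
\[
\Phi(0)=q\,\bar\xi^0(T)-(q-1)\,\xi_1^0(T).
\]
This is positive if $q\leq1$, which proves (i). By \eqref{mean} and \eqref{duhamel}, $e^T\bar\xi^0(T)=e^{\kappa T}\bar\xi(0)$ and $e^T\xi_1^0(T)\geq\xi_1(0)$, so $\Phi(0)<0$ under the assumptions of (ii). In case (iii), \eqref{level} gives $G(c(T))\leq M(e^T-1)\bar\xi(0)<G(\xi_2(0))$. Thus $J^\delta(T)=\{1\}$, and Theorem \ref{th:inact} gives the claim.
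\end{proof}

For instance, let $T>T_*$ and $\xi(0)=(N-1,-1,\dots,-1)+\varepsilon(1,\dots,1)$. Then $\bar\xi(0)=\varepsilon$, so (ii) and (iii) both apply for small $\varepsilon>0$. The optimal control waits for a positive time and then acts with full strength on the first agent alone.

\begin{remark}
For $M=1$ we have $T_*=\frac{N}{N-1}\ln N$, which is about $3.15$ for $N=20$ and $3.99$ for $N=50$. This explains why the simulations of \cite[Table 1]{PPS} found no Inactivation for these group sizes at $T=3$.
\end{remark}

\section{Optimal control for integral cost}\label{sec:int}

For the integral cost, the last term of \eqref{key} is bounded below by a time derivative.

\begin{theorem}\label{th:int}
The control $\alpha^0$, which at all times divides the full strength $M$ equally among the agents with the largest projected velocity, is the unique solution of Problem \ref{pb:int}. In particular, there is no Inactivation, and $\alpha^0$ also minimizes the integral cost over $\UFS$.
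\end{theorem}

\begin{proof}
Take $\delta=0$ and $\alpha\in\U$. Then $D\geq0$, so $E\geq0$. Moreover $\dot E=D-E$, and $\dot\xi_1^0\leq\bar\xi^0-\xi_1^0\leq0$ by \eqref{dyn}. Hence, almost everywhere,
\[
\xi_1^0D-(\xi_1^0-\bar\xi^0)E\;=\;\xi_1^0\dot E+\bar\xi^0E\;\geq\;\frac{d}{dt}\big(\xi_1^0E\big).
\]
Since $E(0)=0$ and $\xi_1^0(T)E(T)\geq0$, integrating \eqref{key} gives
\[
\int_0^T\V\,dt-\int_0^T\V^0\,dt\;\geq\;\frac1N\int_0^T\|\xi-\xi^0\|^2\,dt .
\]
So $\alpha^0$ is optimal, and every optimal control has the trajectory $\xi^0$. Since $\bar\xi>0$, the trajectory determines the control through \eqref{dyn}.
\end{proof}

\end{document}
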